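\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\Eser}{E^{\mathrm{ser}}}
\newcommand{\Epol}{E^{\mathrm{pol}}}
\newcommand{\Epow}{E^{\mathrm{pow}}}
\newcommand{\Erat}{E^{\mathrm{rat}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Optimal Accuracy of Power-Sum and Rational Evaluators\\ for the Nonconvex $\ell_p$ Proximity Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $0<p<1$, the nonzero values of the proximity operator of $\lambda|\cdot|^p$ are determined by one function $z(\eps)$ of a normalized input. Shen and Yu evaluate it by a Lagrange series and by a residue-corrected Mellin--Barnes integral, both of which become expensive as $p$ approaches one. We determine how far evaluators of this kind can be improved, measuring the uniform error in $z$ on the active domain. In the worst case over $p$, the series of degree $n$ has error asymptotic to $c/n$ with $c\approx0.24$, and the best polynomial has error of order $n^{-2}$. Every truncated series, and every Mellin--Barnes quadrature with input-independent nodes and weights, is a sum of complex powers of $\eps$. Our main result is that the best such sum with $n$ terms has worst-case error of exact order $n^{-1/4}e^{-2\pi\sqrt n}$. For fixed $p$, its convergence factor is the elliptic nome with parameter $p\,2^{1-p}$. For the best real rational function of degree $n$, the worst-case error is asymptotic to $64\pi(1-\log2)^{-1}e^{-2\pi\sqrt{2n}}$.
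\end{abstract}

\section{Introduction}

Thresholding algorithms for sparse recovery with the $\ell_p$ penalty, $0<p<1$, solve the scalar problem
\[
\prox_{\lambda|\cdot|^p}(y)=\arg\min_{x\in\mathbb R}\Big\{\tfrac12(x-y)^2+\lambda|x|^p\Big\}
\]
once per coordinate in every iteration. Formulas by radicals exist for $p=\frac12$ and $p=\frac23$ \cite{CSX,CSS}, and other exponents are usually handled by iteration \cite{CSS}. A short formula that is accurate for every $p$ is therefore desirable.

The output is zero when $|y|$ is below an activation threshold $\tau_{p,\lambda}$. Above it, the output is $y\,z(\eps)$, where $\eps=\lambda p|y|^{p-2}$ and $z(\eps)$ is the larger root of $(1-v)v^{1-p}=\eps$. Shen and Yu \cite{SY} expanded $z$ in a power series of radius $u_\star$ and showed that the active domain $|y|\ge\tau_{p,\lambda}$ corresponds to
\[
0<\eps\le q_pu_\star,\qquad q_p:=p\,2^{1-p},\qquad u_\star:=\frac{(1-p)^{1-p}}{(2-p)^{2-p}}.
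\]
The convergence factor $q_p$ tends to one with $p$. In their tests at $p=0.999$, even $16384$ terms missed the target accuracy. They also corrected the series by a Mellin--Barnes (MB) integral, whose cost grows in the same regime. We ask how much of this cost could be removed by better coefficients, contours, or quadrature rules.

All these choices lead to one class of functions. An \emph{$n$-term power sum} is a function
\[
\sum_{j=1}^n c_j\eps^{s_j},\qquad c_j,s_j\in\mathbb C .
\]
Truncations of the series and of its hypergeometric rearrangements are power sums. The MB integrand depends on the input only through $\eps^s$. Hence $N$ residues and a fixed $M$-point quadrature rule on any contour give a power sum with $N+M+1$ terms, or at most $N+2M+1$ terms after taking the real part.

Approximation by exponential sums is the closest background. Braess and Hackbusch \cite{BH} proved upper bounds for $1/x$ and related functions. Beylkin and Monz\'on used Hankel singular values \cite{BM05} and the trapezoidal rule in a logarithmic variable \cite{BM10}, and our constructions use both ideas. Darrow \cite[Theorems~3.1 and~3.2]{Darrow} recently proved a general lower bound and found the best error for $x^{-\beta}$ on $[1,\infty)$ up to a power of $n$. That bound concerns real exponents and Laplace transforms of measures bounded below by a power density, and it excludes the scale-invariant logarithmic case. In our problem the exponents are complex, the measure is carried by the integers, and the logarithmic case is the decisive one. We also determine the power of $n$.

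For rational approximation, Stahl \cite{Stahl} found the exact root-exponential asymptotics for $x^\alpha$. Beckermann, Bisch, and Luce \cite{BBL} give explicit geometric bounds for Markov functions and survey the asymptotic theory on a fixed interval. Their geometric factor tends to one when the interval approaches the branch point, as it does here when $p\uparrow1$. We know of no earlier lower bounds for power-sum or rational evaluators of the $\ell_p$ proximity operator.

As in \cite{SY}, the error of an evaluator is the largest deviation from $z$ on the active domain, that is, the output error divided by $|y|$. Coefficients and exponents may depend on $p$ and $n$. We prove the following results.

\begin{itemize}
\item In the worst case over $p$, the series of degree $n$ has error $(c+o(1))/n$ for an explicit constant $c\approx0.24$. The best polynomial of degree $n$ improves this only to order $n^{-2}$.
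\item For each fixed $p$, the optimal convergence factor of power sums is the elliptic nome with parameter $q_p$. At $p=0.999$ it is $0.403$, whereas $q_p=0.9997$.
\item In the worst case over $p$, the best $n$-term power sum has error of exact order $n^{-1/4}e^{-2\pi\sqrt n}$. Real exponents attain this order. The lower bound allows complex exponents and a bounded number of switches between formulas, with $n$ terms in total.
\item The best real rational function of degree $n$ has worst-case error asymptotic to
\[
\frac{64\pi}{1-\log2}\,e^{-2\pi\sqrt{2n}}.
\]
\end{itemize}

The lower bounds concern these classes of formulas. They do not restrict Newton's method, bisection, or quadrature rules whose nodes vary freely with the input.

Section~\ref{sec:prelim} collects the required properties of $z$. Section~\ref{sec:poly} treats polynomials, Section~\ref{sec:pow} contains the main results on power sums, and Section~\ref{sec:rat} treats rational functions. Section~\ref{sec:concl} summarizes the results.

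\section{Preliminaries and Coefficient Structure}\label{sec:prelim}

In this section, we normalize the problem and describe its dependence on $p$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants only. Put
\[
\delta:=1-p,\qquad c_0:=1-\log2,\qquad w:=\eps/u_\star .
\]
By \cite[Section~3]{SY}, $z$ is the inverse of $f(v):=(1-v)v^\delta$ with $z(0)=1$, and
\begin{equation}\label{eq:Z}
Z(w):=z(u_\star w)=1-\sum_{k\ge1}b_kw^k,\qquad
b_k:=\frac{u_\star^k\,\Gamma(k+k\delta-1)}{k!\,\Gamma(k\delta)}\qquad(|w|<1).
\end{equation}
The active domain is $0<w\le q_p$. From $q_p=(1-\delta)2^\delta$ we obtain
\begin{equation}\label{eq:q}
q_p\le e^{-c_0\delta}\le1-\tfrac\delta4,\qquad
q_p\ge e^{-\delta}\ \text{ if }\delta\le\tfrac12,\qquad
1-q_p\sim c_0\delta\ \text{ as }\delta\to0 .
\end{equation}
Let $\Eser_n(p)$ be the uniform error on $(0,q_p]$ of the series truncated at degree $n$. Let $\Epol_n(p)$, $\Epow_n(p)$, and $\Erat_n(p)$ be the infima of the uniform error over, respectively, polynomials of degree at most $n$, $n$-term power sums, and quotients of real polynomials of degree at most $n$.

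\begin{lemma}[Size of the coefficients]\label{lem:coef}
Let $\gamma(y):=y^ye^{-y}/\Gamma(y)$. Then
\begin{equation}\label{eq:bk}
b_k=\frac{\gamma(k\delta)\,\gamma(k)}{k\,(k+k\delta-1)\,\gamma(k+k\delta)} .
\end{equation}
In particular, $b_k\asymp\delta k^{-1}(1+k\delta)^{-1/2}$ for $k\ge2$, and $b_k\gtrsim\delta k^{-1}e^{-k\delta}$ for $k\ge1$.
\end{lemma}

\begin{proof}
Insert $u_\star=\delta^\delta(1+\delta)^{-1-\delta}$ into \eqref{eq:Z} to obtain \eqref{eq:bk}. Since $\gamma(y)\sim y$ at zero and $\gamma(y)\sim\sqrt{y/2\pi}$ at infinity, we have $\gamma(y)\asymp y(1+y)^{-1/2}$. This gives the estimates for $k\ge2$. Finally, $b_1=u_\star>\frac14$.
\end{proof}

The function $1/z$ generates the Fuss--Catalan numbers, which form a moment sequence \cite{Mlot,LP}. The trigonometric parametrization in the next proof is the one found for these distributions by Haagerup and M\"oller \cite{HM}. We need estimates that are uniform as $\delta\to0$.

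\begin{lemma}[Logarithmic representation]\label{lem:rep}
There is a continuous increasing function $m$ on $[0,\infty)$ with $m(0)=0$ such that, for $k\ge1$ and $0\le w<1$,
\begin{equation}\label{eq:rep}
kb_k=\frac1\pi\int_0^\infty\frac{dm(t)}{(1+t)^k},\qquad
Z(w)=1+\frac1\pi\int_0^\infty\log\Big(1-\frac w{1+t}\Big)\,dm(t).
\end{equation}
It satisfies $m(t)\le\pi\delta(1+t)$. For every $\theta\in(0,1)$ there are $D,\delta_0>0$ such that
\begin{equation}\label{eq:mlow}
m(t)\ge(1-\theta)\,\pi\delta\,\frac t{t+D\delta}\qquad(t\ge0,\ \delta\le\delta_0).
\end{equation}
\end{lemma}

\begin{proof}
For $|\phi|<\pi/(1+\delta)$ consider the curve
\[
v(\phi)=\frac{\sin\delta\phi}{\sin(1+\delta)\phi}\,e^{i\phi},\qquad
1-v(\phi)=\frac{\sin\phi}{\sin(1+\delta)\phi}\,e^{-i\delta\phi}.
\]
On this curve $f$ is positive. With $S(y):=\sin y/y$, write
\[
f(v(\phi))=u_\star(1+t),\qquad 1+t=\frac{S(\phi)\,S(\delta\phi)^\delta}{S((1+\delta)\phi)^{1+\delta}} .
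\]
The derivative $f'$ vanishes only at $v(0)=\delta/(1+\delta)$. Hence $t$ increases from $0$ to $\infty$ on the half $\phi\ge0$. Define $m(t):=\operatorname{Im}v(\phi)=(\cot\phi+\cot\delta\phi)^{-1}$, which is also increasing.

Cauchy's formula for the coefficients of $z'$, with $\eps=f(v)$, gives
\[
kb_k=-\frac1{2\pi i}\oint\Big(\frac{u_\star}{f(v)}\Big)^kdv
\]
along a small positively oriented circle about $v=1$. The integrand is $O(|v|^{-1-\delta})$ at infinity, so the circle can be opened onto the curve $v(\phi)$, traversed downward. Combining conjugate points gives the first identity in \eqref{eq:rep}. Summation gives the second.

Since $|v(\phi)|\ge v(0)$, we have $m=f(v)|v|^{-\delta}\sin\delta\phi\le(1+t)\delta\phi/(1+\delta)\le\pi\delta(1+t)$. For \eqref{eq:mlow}, let $\phi_0=(1-\theta/2)\pi$. As $\delta\to0$, uniformly for $0<\phi\le\phi_0$, we have $m/(\delta\phi)\to1$. In the same range $t\le C_\theta\delta\phi$, because $\log S$ vanishes at zero and is Lipschitz on compact subsets of $[0,\pi)$. Thus $m\ge\pi t/D$ for $\phi\le\phi_0$ and a suitable $D$. For $\phi\ge\phi_0$, monotonicity gives $m\ge(1-\theta)\pi\delta$.
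\end{proof}

Let $K(k)$ be the complete elliptic integral of modulus $k$. The \emph{nome} with parameter $q\in(0,1)$ is
\[
\nu(q):=\exp\big(-\pi K(\sqrt{1-q})/K(\sqrt q)\big).
\]
We recall Zolotarev's solution of the minimal Blaschke product problem.

\begin{lemma}[Zolotarev; see {\cite{Akh,Wach} and \cite[Corollary~3.2]{BT}}]\label{lem:zol}
Let $0<k<1$, $k'=\sqrt{1-k^2}$, and $\varrho=e^{-\pi K(k)/K(k')}$. Among products $B(\zeta)=\prod_{j=1}^N(\zeta-\zeta_j)/(\zeta+\zeta_j)$ with $\zeta_j\in[k,1]$, the maximum of $|B|$ on $[k,1]$ is smallest for $\zeta_j=\dn\big(\frac{2j-1}{2N}K(k'),k'\big)$. For this choice,
\[
2\varrho^N(1+\varrho^{4N})^{-2}\le\max_{[k,1]}|B|\le2\varrho^N ,
\]
and the maximum is attained with alternating signs at $N+1$ points that interlace the zeros.
\end{lemma}

We record two consequences. Since $|(\log\dn)'|\le1$, the numbers $\log\zeta_j$ divide $[\log k,0]$ into intervals of length at most $K(k')/N$. Next, the substitution $\zeta=(1-a)/(1+a)$ and Landen's transformation give, for $0<r<1$,
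\begin{equation}\label{eq:disc}
\min_{a_1,\dots,a_N\in[0,r]}\ \max_{0\le a\le r}\ \prod_{j=1}^N\Big(\frac{a-a_j}{1-a_ja}\Big)^2\asymp\nu(r^2)^N .
\end{equation}

\section{The Truncated Series and Polynomial Evaluators}\label{sec:poly}

We first find the error of the series itself. Its coefficients are positive, so Lemma~\ref{lem:coef} and \eqref{eq:q} give, for $n\ge1$,
\begin{equation}\label{eq:tail}
\Eser_n(p)=\sum_{k>n}b_kq_p^k\lesssim\delta\int_{n\delta}^\infty e^{-c_0y}\,\frac{dy}y
\lesssim\min\big\{\sqrt\delta,\ e^{-c_0n\delta}\big\}.
\end{equation}
They also give $b_kq_p^k\lesssim k^{-2}$.

\begin{theorem}[Worst-case error of the series]\label{thm:ser}
Let $\Phi(s):=s\int_s^\infty\gamma(y)y^{-2}e^{-c_0y}\,dy$. Then
\[
\lim_{n\to\infty}n\sup_{0<p<1}\Eser_n(p)=\max_{s>0}\Phi(s).
\]
\end{theorem}

\begin{proof}
Let $\delta$ depend on $n$, with $n\delta\to s\in[0,\infty]$. If $s=0$ or $s=\infty$, the integral bound in \eqref{eq:tail} gives $n\Eser_n(p)\to0$. Otherwise, \eqref{eq:bk} shows that $k^2b_kq_p^k\to\gamma(st)e^{-c_0st}$ when $k/n\to t$. By dominated convergence,
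\[
n\Eser_n(p)\to\int_1^\infty\gamma(st)e^{-c_0st}\,\frac{dt}{t^2}=\Phi(s).
\]
Every sequence of exponents has a subsequence of this kind. The claim follows because $\Phi$ is continuous and vanishes at both ends.
\end{proof}

Numerically, the maximum is about $0.24$. The largest errors in \cite[Table~1]{SY} at $n=10,50,110$, multiplied by $n$, are $0.21$, $0.23$, and $0.23$. We next optimize the coefficients, using the binomial argument of Newman and Rivlin \cite{NR}.

\begin{theorem}[Best polynomial evaluators]\label{thm:pol}
For $n\ge1$, $\ \sup_{0<p<1}\Epol_n(p)\asymp n^{-2}$.
\end{theorem}

\begin{proof}
Put $w=q_p\cos^2(\vartheta/2)$, and let $X_k+k$ be binomial with parameters $2k$ and $\frac12$. The Fourier coefficients of $1-Z$ in $\vartheta$ are the nonnegative numbers $\sum_kb_kq_p^k\Pr(X_k=j)$. Truncation at $|j|\le n$ and Hoeffding's inequality give
\[
\Epol_n(p)\lesssim\sum_kk^{-2}e^{-n^2/k}\lesssim n^{-2}.
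\]
The de la Vall\'ee Poussin mean has norm at most $3$ and reproduces degree $n$. Its multipliers lie in $[0,1]$ and vanish for $|j|\ge2n$. Evaluating its error at $\vartheta=0$ gives
\[
4\Epol_n(p)\ge\sum_kb_kq_p^k\Pr(|X_k|\ge2n).
\]
Take $\delta=n^{-2}$. For large $n$, each term with $n^2\le k\le2n^2$ is $\gtrsim n^{-4}$, by Lemma~\ref{lem:coef} and the central limit theorem. For the remaining $n$ the error is positive, since $Z$ is not a polynomial.
\end{proof}

\section{Power Sums and Mellin--Barnes Evaluators}\label{sec:pow}

In this section, the exponents are free. The lower bounds rest on the observation that, for an $n$-term power sum $P$, the kernel $P(ww')$ has rank at most $n$.

\subsection{The Optimal Convergence Factor for a Fixed Exponent}

\begin{theorem}[Fixed exponent]\label{thm:fixed}
For every $0<p<1$, $\ \lim_{n\to\infty}\Epow_n(p)^{1/n}=\nu(q_p)$.
\end{theorem}

\begin{proof}
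The constants $c,C>0$ in this proof depend on $p$ and on the auxiliary number $r$.

\emph{Lower bound.} Let $r^2<q_p$. Choose $a_0,\dots,a_{n+1}\in[0,r]$ to maximize $\prod_{i<j}|a_i-a_j|/(1-a_ia_j)$, and set $A:=[(1-a_ia_j)^{-1}]$. Each $a_i$ maximizes the modulus of the Blaschke product formed from the other points. Cauchy's determinant formula and \eqref{eq:disc} therefore give
\[
(A^{-1})_{ii}=(1-a_i^2)\prod_{j\ne i}\Big(\frac{1-a_ia_j}{a_i-a_j}\Big)^2\lesssim\nu(r^2)^{-n-1}.
\]
Taking the trace, $\lambda_{\min}(A)\gtrsim\nu(r^2)^{n+1}/(n+2)$. After a small perturbation we may assume that all $a_i$ are positive.

The points $w_{ij}:=q_pa_ia_j/r^2$ are active, and $b_k(q_p/r^2)^k\ge c$. Hence $[2-Z(w_{ij})]\succeq cA$. If $P$ has $n$ terms, the matrix $[2-P(w_{ij})]$ has rank at most $n+1$ and is singular. Testing on a null vector gives
\[
(n+2)\max_{i,j}|Z(w_{ij})-P(w_{ij})|\ge c\,\lambda_{\min}(A).
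\]
Take $n$th roots and let $r^2\uparrow q_p$.

\emph{Upper bound.} Let $q_p<r^2<1$ and $h(\xi):=\sum_k(k+1)^2b_kq_p^ke^{-k\xi}$. Let $\mathcal H_h$ be the operator on $L^2(0,\infty)$ with kernel $h(\xi+\xi')$, and let $\sigma_n$ be its distance from the operators of rank at most $n$. With $a=re^{-\xi}$ and $a'=re^{-\xi'}$, we have $0\preceq\mathcal H_h\preceq C\mathcal H'$, where the bounded operator $\mathcal H'$ has kernel $aa'/(1-aa')$. For the optimal product $B$ of degree $n$ in \eqref{eq:disc}, the kernel $(1-B(a)B(a'))/(1-aa')$ has rank $n$. Thus $\mathcal H'$ differs from $B\mathcal H'B$ by an operator of rank at most $n$, and $\sigma_n\le C\nu(r^2)^n$.

By the theorems of Adamyan--Arov--Krein and Kronecker on the half-line \cite{Peller}, we have $\|\mathcal H_{h-g}\|=\sigma_n$ for some $g(\xi)=\sum_j\pi_j(\xi)e^{-s_j\xi}$, where $\re s_j>0$ and the polynomials $\pi_j$ satisfy $\sum_j(1+\deg\pi_j)\le n$. Testing on $e^{-y}$ and its right translate by $\xi$ yields
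\[
\Big|\int_0^\infty(h-g)(\xi+y)\,ye^{-y}\,dy\Big|\le\sigma_n/2\qquad(\xi\ge0).
\]
The contribution of $h$ is $1-Z(q_pe^{-\xi})$. The contribution of $g$ has the same form as $g$, so it is a uniform limit of $n$-term exponential sums. Hence $\Epow_{n+1}(p)\le C\nu(r^2)^n$. Let $r^2\downarrow q_p$.
\end{proof}

Table~\ref{tab:nome} compares this factor with that of the series. Both tend to one as $p\uparrow1$, so the worst case over $p$ needs a separate analysis.

\begin{table}[ht]
\centering
\caption{Convergence factors of the series and of the best power sums.}\label{tab:nome}
\smallskip
\begin{tabular}{lccccc}
\toprule
$p$ & $1/2$ & $2/3$ & $0.9$ & $0.99$ & $0.999$\\
\midrule
$q_p$ & $0.707$ & $0.840$ & $0.965$ & $0.997$ & $0.9997$\\
$\nu(q_p)$ & $0.076$ & $0.113$ & $0.198$ & $0.315$ & $0.403$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A Uniform Lower Bound for Complex Exponents}

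We compare two quadratic forms on a space of oscillating test functions. For $u<0$, define $\xi(u)$ by $\tanh(\xi/2)=e^u$, so that $d\xi/du=\sinh\xi$. Fix $\Omega\ge1$ and a compact interval $U$ of length $\ell\ge1$ on which $\xi\le\frac12$. Let $\|\cdot\|$ be the norm of $L^2(U)$, and let $e_j$ be its orthonormal sine basis, with frequencies $\alpha_j=\pi j/\ell$. Let $V$ be the complex span of the $e_j$ with $\alpha_j\le\Omega$. All elements of $V$ vanish at the ends of $U$. For $\Psi=\sum c_je_j\in V$, put
\[
d_j:=1-\alpha_j^2/\Omega^2\in[0,1],\qquad \|\Psi\|_*^2:=\sum_j|c_j|^2(1+\Omega d_j).
\]
For a function $F$ of one variable, define
\[
Q_F(\Psi_1,\Psi_2):=\iint_{U^2}F\big(\xi(u)+\xi(v)\big)\,\Psi_1'(u)\,\Psi_2'(v)\,du\,dv .
\]

\begin{lemma}[Positivity of the logarithmic form]\label{lem:pos}
Let $F_0(x):=-\log(1-e^{-x})$. For $\Psi\in V$,
\[
Q_{F_0}(\Psi,\overline\Psi)\gtrsim\Omega e^{-\pi\Omega}\|\Psi\|_*^2 .
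\]
\end{lemma}

\begin{proof}
We have $1-e^{-\xi(u)-\xi(v)}=2(e^u+e^v)/((1+e^u)(1+e^v))$. Integration by parts in both variables therefore produces the convolution kernel $\frac14\operatorname{sech}^2\frac{u-v}2$. Extend $\Psi$ by zero. Plancherel's theorem gives
\[
Q_{F_0}(\Psi,\overline\Psi)=\int_{\mathbb R}\mu(\alpha^2)|\widehat\Psi(\alpha)|^2\,d\alpha,\qquad
\mu(s):=\frac{\pi\sqrt s}{\sinh\pi\sqrt s}=\prod_{k\ge1}\Big(1+\frac s{k^2}\Big)^{-1}.
\]
The product shows that $\mu$ is convex. Its tangent line at $\Omega^2$ gives
\[
\mu(s)\ge\mu(\Omega^2)\big(1+\beta(\Omega^2-s)\big),\qquad \beta:=\sum_{k\ge1}\frac1{k^2+\Omega^2}\ge\frac\pi{4\Omega}.
\]
Now use $\int\alpha^2|\widehat\Psi|^2\,d\alpha=\sum\alpha_j^2|c_j|^2$ and $\mu(\Omega^2)\ge2\pi\Omega e^{-\pi\Omega}$.
\end{proof}

For $|F|\le1$, the Cauchy--Schwarz inequality bounds $Q_F$ by $\ell\,\Omega^2\|\Psi\|^2$. The next lemma removes the factor $\ell\,\Omega^{1/2}$, which is what identifies the power of $n$ in the main theorem.

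\begin{lemma}[Cancellation for bounded kernels]\label{lem:cancel}
If $F$ is a complex $C^1$ function with $|F|\le1$ on the range of $\xi(u)+\xi(v)$, then
\[
|Q_F(\Psi,\overline\Psi)|\lesssim\Omega^{3/2}\|\Psi\|_*^2\qquad(\Psi\in V).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: integration along level curves.} For $\Psi_1,\Psi_2\in V$, write $\psi_i:=\Psi_i'$ and $r_i:=\Psi_i''+\Omega^2\Psi_i$. Note that $\|\psi_i\|\le\Omega\|\Psi_i\|$. We claim that, for every $0<\sigma\le1$,
\begin{equation}\label{eq:bil}
|Q_F(\Psi_1,\Psi_2)|\lesssim\Big(\Omega^2\sigma+\frac\Omega\sigma\Big)\|\Psi_1\|\|\Psi_2\|
+\log\frac2\sigma\,\big(\|r_1\|\|\Psi_2\|+\|\Psi_1\|\|r_2\|\big).
\end{equation}
Put $s:=\sinh\xi(u)$, $t:=\sinh\xi(v)$, and $\rho:=\log(t/s)$. The functions $c_u:=-\partial_u\rho=\cosh\xi(u)$ and $c_v:=\partial_v\rho=\cosh\xi(v)$ take values in $[1,2]$. By Schur's test, a kernel bounded in modulus by $k(\rho)$ has operator norm at most $\|k\|_{L^1}$.

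The vector field $X:=t\partial_u-s\partial_v$ annihilates $\mathcal F:=F(\xi(u)+\xi(v))$. Hence, for smooth $G$,
\begin{equation}\label{eq:div}
\mathcal F\,XG=\partial_u(t\mathcal FG)-\partial_v(s\mathcal FG).
\end{equation}
Choose a smooth $\chi(\rho)\in[0,1]$ that is zero for $|\rho|\le\sigma$ and one for $|\rho|\ge2\sigma$, with $|\chi'|\lesssim1/\sigma$. Set
\[
h(\rho):=\frac{\chi(\rho)}{2\sinh\rho},\qquad
G:=\frac hs\,\Psi_1\psi_2+\frac ht\,\psi_1\Psi_2 ,
\]
where factors with index $1$ are evaluated at $u$ and those with index $2$ at $v$. Differentiation gives
\begin{gather}
\chi\psi_1\psi_2=XG-h\,(r_1\Psi_2-\Psi_1r_2)-X(h/s)\,\Psi_1\psi_2-X(h/t)\,\psi_1\Psi_2,\label{eq:ident}\\
X(h/s)=-c_u(e^\rho h)'-c_vh',\qquad X(h/t)=-c_uh'-c_v(e^{-\rho}h)'.\nonumber
\end{gather}
The explicit form of $h$ shows that
\[
\|h\|_{L^1}\lesssim\log\frac2\sigma,\qquad \|h\|_{L^2}\lesssim\sigma^{-1/2},\qquad
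\|h'\|_{L^1}+\|(e^{\pm\rho}h)'\|_{L^1}\lesssim\frac1\sigma .
\]
Also $\|1-\chi\|_{L^1}\le4\sigma$. Schur's test thus bounds the contributions of $(1-\chi)\psi_1\psi_2$ and of the last three terms in \eqref{eq:ident} by the right side of \eqref{eq:bil}.

By \eqref{eq:div}, the term $XG$ contributes only boundary integrals. At an endpoint $u=u_0$ we have $tG=h\,\psi_1(u_0)\Psi_2$, so that side contributes $\lesssim\sigma^{-1/2}|\psi_1(u_0)|\,\|\Psi_2\|$. The function $|\psi_1|^2+\Omega^2|\Psi_1|^2$ has derivative $2\re(\overline{\psi_1}r_1)$. Comparing its endpoint value with its mean, and using $\ell\ge1$, gives
\[
|\psi_1(u_0)|^2\le2\Omega^2\|\Psi_1\|^2+2\Omega\|\Psi_1\|\|r_1\|.
\]
Therefore $\sigma^{-1/2}|\psi_1(u_0)|\lesssim\Omega\sigma^{-1}\|\Psi_1\|+\|r_1\|$. The other three sides are treated in the same way. This proves \eqref{eq:bil}.

\emph{Step 2: decomposition in frequency.} Let $\sigma_l:=2^{-l}$, and choose $l_0\ge0$ with $\Omega^{-1/2}\le\sigma_{l_0}<2\Omega^{-1/2}$. Put
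\[
\Theta_l:=\sum_{d_j\le\sigma_l}c_je_j,\qquad \Delta_l:=\Theta_l-\Theta_{l+1}.
\]
Since $\Theta_0=\Psi$,
\[
Q_F(\Psi,\overline\Psi)=Q_F(\Theta_{l_0},\overline{\Theta_{l_0}})
+\sum_{l<l_0}\big(Q_F(\Delta_l,\overline{\Theta_l})+Q_F(\Theta_{l+1},\overline{\Delta_l})\big).
\]
Normalize $\|\Psi\|_*=1$. Then $\|\Theta_l\|\le1$ and $\|\Delta_l\|^2\le2/(\Omega\sigma_l)$. Every argument of the $l$th summand satisfies $\|r_i\|\le\Omega^2\sigma_l\|\Psi_i\|$, and $\Omega/\sigma_l\le\Omega^2\sigma_l$. By \eqref{eq:bil} with $\sigma=\sigma_l$, this summand is $\lesssim\Omega^{3/2}\sigma_l^{1/2}\log(2/\sigma_l)$. These bounds sum to $O(\Omega^{3/2})$. For $\Theta_{l_0}$ we have
\[
\|r_i\|^2=\Omega^4\sum_{d_j\le\sigma_{l_0}}d_j^2|c_j|^2\le\Omega^3\sigma_{l_0},
\]
so \eqref{eq:bil} with $\sigma=\sigma_{l_0}$ again gives $O(\Omega^{3/2})$.
\end{proof}

The two lemmas give a lower bound on subintervals, which will let us treat piecewise evaluators as well.

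\begin{proposition}[Local lower bound]\label{prop:lower}
Let $\delta\le x_0<x_1\le1$ with $\ell:=\log(x_1/x_0)-1\ge1$, and let $\Omega\ge\max\{1,\pi(n+1)/\ell\}$. Every $n$-term power sum $P$ satisfies
\[
\max_{x_0\le x\le x_1}|Z(e^{-x})-P(e^{-x})|\gtrsim\delta\,\Omega^{-1/2}e^{-\pi\Omega}.
\]
\end{proposition}

\begin{proof}
Since $\tanh(x_1/4)/\tanh(x_0/2)\ge2x_1/(5x_0)\ge e^\ell$, we may choose $U$ of length $\ell$ with $\xi(U)\subset[x_0,x_1/2]$. Then $\xi(u)+\xi(v)-\delta\in[x_0,x_1]$. As $\dim V\ge n+1$, some nonzero $\Psi\in V$ satisfies $\int_Ue^{-s_j\xi(u)}\Psi'(u)\,du=0$ for every exponent $s_j$ of $P$. Also $\int_U\Psi'\,du=0$. For $F(x):=(P-Z)(e^{\delta-x})$, Lemma~\ref{lem:coef} now gives
\[
Q_F(\Psi,\overline\Psi)=\sum_{k\ge1}b_ke^{k\delta}\Big|\int_Ue^{-k\xi(u)}\Psi'(u)\,du\Big|^2\gtrsim\delta\,Q_{F_0}(\Psi,\overline\Psi).
\]
Apply Lemma~\ref{lem:pos} on the right and Lemma~\ref{lem:cancel}, after normalizing $F$, on the left.
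\end{proof}

\subsection{A Matching Construction}

In view of \eqref{eq:rep}, it suffices to approximate $\log(1-w)$ with an error that vanishes to second order at zero. We use the trapezoidal rule as in \cite{BM10} for the large exponents, and consecutive integers for the small ones.

\begin{lemma}[Weighted approximation of the logarithm]\label{lem:log}
Let $\Omega\ge1$ and $\eta:=\Omega^{-1/2}e^{-\pi\Omega}$. There is a real power sum $S$ with at most $\frac\Omega\pi\log\frac1\delta+O(\Omega)$ terms, all of exponent at least one, such that
\[
|\log(1-w)+S(w)|\lesssim\eta w^2\qquad(0<w\le e^{-c_0\delta}).
\]
\end{lemma}

\begin{proof}
Set $H:=\pi/\Omega$, $T:=\lceil6\Omega\rceil+2$, and $t_j:=Te^{jH}$ for $j\in\mathbb Z$. Then $HT\ge1$ and $2^{2-T}\le\eta$. Define
\[
G_+(w):=H\sum_{j\ge0}w^{t_j},\qquad G_-(w):=H\sum_{j<0}(w^{t_j}-1),\qquad R(w):=-\log(1-w)-G_+(w).
\]
Since $t_{i+j}\ge t_i(1+jH)$,
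\begin{equation}\label{eq:geo}
H\sum_{j\ge i}w^{t_j}\le\frac{Hw^{t_i}}{1-w^{Ht_i}}.
\end{equation}
For $w\le e^{-c_0\delta}$, the terms of $G_+$ with $t_j\ge T/(c_0\delta)$ therefore sum to $O(\eta w^2)$. The other terms number $\frac\Omega\pi\log\frac1\delta+O(\Omega)$. It remains to approximate $R$ on $(0,1)$, with error $O(\eta w^2)$, by a polynomial of degree $O(T)$ without constant term.

\emph{Near zero.} The polynomial $\Pi_1(w):=\sum_{k=1}^Tw^k/k$ satisfies $|R-\Pi_1|\lesssim w^T\le\eta w^2$ on $(0,\frac12]$, by \eqref{eq:geo}. It is bounded by $T$ on $[0,1]$.

\emph{Near one.} Write $w=e^{-x}$. Poisson summation gives
\[
H\sum_{j\in\mathbb Z}t_jx\,e^{-t_jx}=\sum_{k\in\mathbb Z}\Gamma(1-2ik\Omega)(Tx)^{2ik\Omega}.
\]
Integrating against $dx/x$ and using $|\Gamma(iy)|^2=\pi/(y\sinh\pi y)$, we obtain
\[
G_+(w)+G_-(w)+\log x=c_*+\sum_{k\ne0}\Gamma(-2ik\Omega)(Tx)^{2ik\Omega}=c_*+O(\eta).
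\]
Evaluation at $x=1/T$ shows that $|c_*|\lesssim T$. Thus $R=R_0+O(\eta)$, where
\[
R_0(w):=\log\frac{-\log w}{1-w}+G_-(w)-c_* .
\]
This function is analytic for $|w-1|<1$, because $-\log w/(1-w)=\int_0^1(1-s+sw)^{-1}ds$ has positive real part there. For $|w-1|\le\frac78$ we have $|\log w|\le3$, so $|G_-|\le3Te^{3T}$ and $|R_0|\lesssim e^{4T}$. Let $\Pi_2$ be the Taylor polynomial of $R_0$ at $w=1$ of degree $40T$. Cauchy's estimates give
\[
|R_0-\Pi_2|\lesssim e^{4T}(6/7)^{40T}\le\eta\ \text{ on }[\tfrac14,1],\qquad
|\Pi_2|\lesssim e^{4T}(8/7)^{40T}\le e^{10T}\ \text{ on }[0,1].
\]

\emph{Joining the two pieces.} Let $N:=352T$ and $\beta(w):=\sum_{k\ge3N/8}\binom Nkw^k(1-w)^{N-k}$. Hoeffding's inequality gives $\beta(\frac14)\le e^{-11T}$ and $1-\beta\le e^{-11T}$ on $[\frac12,1]$. Each term of $\beta(w)/w^2$ increases on $(0,\frac14]$, so $\beta\le16w^2e^{-11T}$ there. Consider $\Pi:=(1-\beta)\Pi_1+\beta\Pi_2$. It is within $O(e^{-T}w^2)$ of $\Pi_1$ on $(0,\frac14]$ and of $\Pi_2$ on $[\frac12,1]$. On $[\frac14,\frac12]$ it is a convex combination of two valid approximations. Hence $\Pi$ has the required properties.
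\end{proof}

\begin{proposition}[Power-sum evaluator]\label{prop:upper}
There is an absolute constant $C_1\ge1$ with the following property. For all $0<p<1$ and $\Omega\ge1$, some power sum with real coefficients, nonnegative exponents, and at most $\frac\Omega\pi(\log\frac1\delta+C_1)$ terms has error $\lesssim\delta\,\Omega^{-1/2}e^{-\pi\Omega}$ on $(0,q_p]$.
\end{proposition}

\begin{proof}
With $S$ from Lemma~\ref{lem:log}, set $P(w):=1-\frac1\pi\int_0^\infty S(w/(1+t))\,dm(t)$. Apart from the constant term, $P$ has the same exponents as $S$. By \eqref{eq:q} and \eqref{eq:rep},
\[
|Z-P|\lesssim\frac\eta\pi\int_0^\infty\frac{dm(t)}{(1+t)^2}=2b_2\eta\lesssim\delta\eta.\qedhere
\]
\end{proof}

\subsection{The Worst-Case Error}

We can now prove the main result.

\begin{theorem}[Optimal power-sum evaluation]\label{thm:main}
For $n\ge1$,
\[
\sup_{0<p<1}\Epow_n(p)\asymp n^{-1/4}e^{-2\pi\sqrt n},
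\]
and the upper bound holds with real coefficients and nonnegative exponents.

More generally, let $J\ge1$ and $p=1-e^{-\pi\sqrt n-6J}$. Suppose that $(0,q_p]$ is divided into $J$ intervals and that an evaluator is a power sum on each, with at most $n$ terms in total. Then its error is $\gtrsim e^{-6J}n^{-1/4}e^{-2\pi\sqrt n}$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} By \eqref{eq:q}, the points $w=e^{-x}$ with $\delta\le x\le1$ are active. In the variable $\log x$ this range has length $\pi\sqrt n+6J$. If the $i$th formula has $n_i$ terms, then some formula is used on a part of length at least $\pi n_i/\sqrt n+6$. On that part, Proposition~\ref{prop:lower} applies with $n_i$ terms and $\Omega=\sqrt n$. It gives an error $\gtrsim\delta n^{-1/4}e^{-\pi\sqrt n}$, as claimed.

\emph{Upper bound.} We may assume $n\ge2$. Let $L:=\log\frac1\delta+C_1$. If $L>\pi n$, the two-term series has error $\lesssim e^{-\pi n/2}$ by \eqref{eq:tail}. Otherwise, Proposition~\ref{prop:upper} with $\Omega=\pi n/L$ gives
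\[
\Epow_n(p)\lesssim\sqrt{L/n}\;e^{-L-\pi^2n/L}=\sqrt{L/n}\;e^{-(L-\pi\sqrt n)^2/L}\,e^{-2\pi\sqrt n}.
\]
For $L\le2\pi\sqrt n$, the factor before $e^{-2\pi\sqrt n}$ is $\lesssim n^{-1/4}$. For larger $L$, it is at most $\sqrt{L/n}\,e^{-L/4}\lesssim n^{-1/2}$.
\end{proof}

The case $J=2$ covers the two-regime evaluator of \cite[Theorem~5.6]{SY} with any switch point, contour, and fixed quadrature rule. To reach accuracy $\eta$ for all $p$, such an evaluator needs at least $(1+o(1))\log^2(1/\eta)/(4\pi^2)$ power terms in total as $\eta\to0$. Proposition~\ref{prop:upper} attains this count, while the series needs about $0.24/\eta$ terms.

\section{Rational Evaluators}\label{sec:rat}

In this section, we allow one division in place of noninteger powers. We use the variable $x:=1-w$, which ranges over $[\kappa,1]$ with $\kappa:=1-q_p$. Let $d\omega(\tau):=d\tau/(\pi(1+\tau^2))$ on $\mathbb R$. The first lemma adapts the classical error formula for interpolants of Markov functions; see \cite[Section~2.1]{BBL}, where it is credited to Gonchar.

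\begin{lemma}[Interpolation error]\label{lem:interp}
Let $x_1,\dots,x_{2n+1}\in(0,1]$, with repetitions allowed. There is a real rational function $r$ of degree at most $n$, with negative poles, such that for $0<x\le1$,
\begin{equation}\label{eq:err}
Z(1-x)-r(x)=\Lambda(x)\prod_j\frac{\sqrt x-\sqrt{x_j}}{\sqrt x+\sqrt{x_j}},\qquad
\Lambda(x):=\min_g\int|g(i\tau)|^2\,|\tau|\,m(x\tau^2)\,d\omega(\tau).
\end{equation}
The minimum is over $g(\xi)=Q(\xi^2)/\prod_j(\xi+\sigma_j)$ with $g(1)=1$, where $\sigma_j:=\sqrt{x_j/x}$ and $Q$ is a real polynomial of degree at most $n$.
\end{lemma}

\begin{proof}
By \eqref{eq:rep} and Fubini's theorem,
\[
Y(x):=Z(1-x)=1+\frac1\pi\int_0^\infty\Big(\frac1{1+t}-\frac1{x+t}\Big)m(t)\,dt .
\]
For a polynomial $h$ of degree less than $k$, the divided differences of order $k$ are therefore
\begin{equation}\label{eq:dd}
(hY)[y_0,\dots,y_k]=\frac{(-1)^{k+1}}\pi\int_0^\infty\frac{h(-t)\,m(t)}{\prod_i(y_i+t)}\,dt .
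\end{equation}
Put $d\mu(t):=m(t)\,dt/(\pi\prod_j(x_j+t))$, whose moments up to order $2n-1$ are finite. Choose $Q_0$ of degree $n$ with $Q_0(-t)$ orthogonal to all lower degrees with respect to $\mu$. Its zeros are negative. Let $P_0$ be the Hermite interpolant of $Q_0Y$ at the nodes. Formula \eqref{eq:dd} with $k=2n$ and $h=Q_0,xQ_0,\dots,x^{n-1}Q_0$ shows successively that the coefficients of $x^{2n},\dots,x^{n+1}$ in $P_0$ vanish.

Set $r:=P_0/Q_0$. The divided difference of $Q_0^2Y-Q_0P_0$ at the nodes and $x$ gives
\[
Y(x)-r(x)=\prod_j(x-x_j)\int_0^\infty\frac{Q_0(-t)^2}{Q_0(x)^2}\,\frac{d\mu(t)}{x+t}.
\]
By orthogonality, $Q_0$ minimizes this integral among polynomials of degree at most $n$. The substitution $t=x\tau^2$ gives \eqref{eq:err}.
\end{proof}

We estimate $\Lambda$ by Szeg\H{o}'s method, keeping track of the dependence on $\delta$ and $x$.

\begin{lemma}[Size of the error factor]\label{lem:szego}
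For every $\theta\in(0,1)$ there are $D\ge1$, $\delta_0>0$, and $N_0$ with the following property. If $\delta\le\delta_0$, $0<x\le1$, and at least $N_0$ of the $\sigma_j$ lie within $1/N_0$ of $1$, then
\[
\frac{1-\theta}{(1+\sqrt{D\delta/x})^2}\le\frac{\Lambda(x)}{2\pi\delta}\le(1+\theta)(1+Dx).
\]
\end{lemma}

\begin{proof}
Let $B$ range over finite Blaschke products of the right half-plane whose number of zeros in $[\frac12,2]$ tends to infinity. Then
\begin{equation}\label{eq:weak}
\int\Theta(\tau)B(i\tau)\,d\omega(\tau)\to0\qquad\text{for every }\Theta\in L^1(\omega).
\end{equation}
Indeed, $|B|=1$ on the imaginary axis and $B\to0$ locally uniformly inside. In the variable $(\xi-1)/(\xi+1)$, the measure $\omega$ is normalized arc length and every Fourier coefficient of $B$ tends to zero. Below, limits are taken as $N_0\to\infty$ and are uniform in the other data.

\emph{Lower bound.} Take $D$ from \eqref{eq:mlow} with $\theta/2$ in place of $\theta$. For admissible $g$, put $\beta:=\sqrt{D\delta/x}$ and $G(\xi):=g(\xi)\xi^{3/2}/(\xi+\beta)$. The integral in \eqref{eq:err} is at least $(1-\theta/2)\pi\delta\int|G(i\tau)|^2d\omega$. Since $Q(-\tau^2)$ is real,
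\[
G(i\tau)^2=-i\sgn(\tau)\,B(i\tau)\,|G(i\tau)|^2,\qquad
B(\xi):=\frac{\beta-\xi}{\beta+\xi}\prod_j\frac{\sigma_j-\xi}{\sigma_j+\xi}.
\]
The function $G$ is bounded and analytic in the right half-plane. Poisson's formula and the Cauchy--Schwarz inequality give
\[
\frac1{(1+\beta)^2}=\Big(\int\re G\,d\omega\Big)^2\le\int|G|^2\,d\omega\cdot\int\frac{1+\re(-i\sgn(\tau)B)}2\,d\omega .
\]
The last integral tends to $\frac12$ by \eqref{eq:weak}, which proves the lower bound.

\emph{Upper bound.} The functions $A_a(\xi):=(\xi+a)^{-1/2}(1+a\xi)^{-2}$ satisfy $|A_a(i\tau)|^2|\tau|\le1$, and $A_a(1)\to1$ as $a\downarrow0$. Approximate $(\xi+1)^2A_a$ uniformly on the closed half-plane by real polynomials in $(\xi-1)/(\xi+1)$. This produces $A=h(\xi)/(\xi+1)^k$, with $h$ real and $\deg h\le k-2$, such that
\[
A(1)=1,\qquad\int|A(i\tau)|^2|\tau|\,d\omega\le1+\theta/2 .
\]
Enlarge $D$ to exceed the finite number $\int|A(i\tau)|^2|\tau|^3d\omega$. Order the $\sigma_j$ by their distance from $1$, and put
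\[
g(\xi):=\frac{h(\xi)+h(-\xi)B(\xi)}{\prod_{j\le k}(\xi+\sigma_j)},\qquad B(\xi):=\prod_{j>k}\frac{\sigma_j-\xi}{\sigma_j+\xi}.
\]
Then $g\prod_j(\xi+\sigma_j)$ is an even polynomial of degree at most $2n$, and $g(1)\to1$. By \eqref{eq:weak}, $\int|g|^2|\tau|^ld\omega\to2\int|A|^2|\tau|^ld\omega$ for $l=1,3$. Insert $g/g(1)$ into \eqref{eq:err} and use $m(x\tau^2)\le\pi\delta(1+x\tau^2)$.
\end{proof}

\begin{theorem}[Optimal rational evaluation]\label{thm:rat}
If $p\uparrow1$ and $n/\log(1/\delta)\to\infty$, then
\begin{equation}\label{eq:rat}
\Erat_n(p)\sim4\pi(1-p)\,\nu(q_p)^{2n}.
\end{equation}
Moreover,
\[
\lim_{n\to\infty}e^{2\pi\sqrt{2n}}\sup_{0<p<1}\Erat_n(p)=\frac{64\pi}{1-\log2}.
\]
\end{theorem}

\begin{proof}
Let $L:=\pi K(\sqrt{1-\kappa})/K(\sqrt\kappa)$, so that $\nu(q_p)=e^{-\pi^2/L}$. The standard expansion $L=\log(16/\kappa)+o(1)$ and \eqref{eq:q} give $\delta\sim16e^{-L}/c_0$.

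Fix $\theta$, take $D$ from Lemma~\ref{lem:szego}, and fix an integer $d\ge4D$. We apply Lemma~\ref{lem:zol} with $k=\sqrt\kappa$ and $N=2n+1\pm d$. In both cases the maximum of the Zolotarev product is $(2+o(1))\nu(q_p)^{2n}$. The gaps between the numbers $\log\zeta_j$ are $O(L/n)=o(1)$. Hence Lemma~\ref{lem:szego} eventually applies at every $x=\zeta^2\in[\kappa,1]$ to both sets of nodes below.

\emph{Upper bound.} Take $N=2n+1-d$. Use the nodes $\zeta_j^2$ together with $d$ nodes at $x=1$. Since
\[
(1+D\zeta^2)\Big(\frac{1-\zeta}{1+\zeta}\Big)^d\le1,
\]
the error \eqref{eq:err} is at most $(1+\theta+o(1))4\pi\delta\,\nu(q_p)^{2n}$ in modulus.

\emph{Lower bound.} Take $N=2n+1+d$. Use the nodes $\zeta_j^2$ with the $d$ smallest removed. The error \eqref{eq:err} alternates in sign at the $2n+2$ largest extremal points of the Zolotarev product. At such a point $\zeta$, removing the $d$ factors multiplies the product by
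\[
\prod_{\text{removed}}\frac{\zeta+\zeta_j}{\zeta-\zeta_j}\ge\Big(1+\frac{\sqrt\kappa}\zeta\Big)^d\ge\Big(1+\frac{\sqrt{D\delta}}\zeta\Big)^2,
\]
where we used $\kappa\ge\delta/4$. So the error there is at least $(1-\theta-o(1))4\pi\delta\,\nu(q_p)^{2n}$ in modulus. A real rational function of degree at most $n$ with smaller uniform error would differ from $r$ and agree with it at $2n+1$ points, which is impossible. Letting $\theta\downarrow0$ proves \eqref{eq:rat}.

\emph{The worst exponent.} Formula \eqref{eq:rat} reads
\[
\Erat_n(p)\sim\frac{64\pi}{c_0}\exp\Big(-L-\frac{2\pi^2n}L\Big).
\]
The right side is largest at $L=\pi\sqrt{2n}$, and this choice gives the lower bound for the limit. Now choose $p_n$ whose error is at least $1-1/n$ times the supremum. Since $\Erat_n\le\Eser_n$, this lower bound and \eqref{eq:tail} force $\delta\to0$ and $\log(1/\delta)=O(\sqrt n)$ along $p_n$. Thus \eqref{eq:rat} applies to $p_n$ and gives the matching upper bound.
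\end{proof}

\section{Conclusions}\label{sec:concl}

In the worst case over $p$, the errors of the series and of the best polynomials, power sums, and real rational functions have exact orders
\[
n^{-1},\qquad n^{-2},\qquad n^{-1/4}e^{-2\pi\sqrt n},\qquad e^{-2\pi\sqrt{2n}} .
\]
Most of the slowdown observed in \cite{SY} can therefore be removed by changing the exponents or by allowing a division. Some of it cannot: none of these classes converges geometrically uniformly in $p$. In particular, no choice of MB contour or fixed quadrature rule does so.

We have found the leading constants for the series and for rational functions, but only the orders for the other two classes. The absolute constant in our power-sum construction is large, and the existence and value of $\lim_n n^{1/4}e^{2\pi\sqrt n}\sup_p\Epow_n(p)$ remain open.

\begin{thebibliography}{99}
\small

\bibitem{Akh} N.~I. Akhiezer. \emph{Elements of the Theory of Elliptic Functions}. American Mathematical Society, 1990.

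\bibitem{BBL} B.~Beckermann, J.~Bisch, and R.~Luce. On the rational approximation of Markov functions, with applications to the computation of Markov functions of Toeplitz matrices. \emph{Numer. Algorithms}, 91:109--144, 2022.

\bibitem{BT} B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38:1227--1248, 2017.

\bibitem{BM05} G.~Beylkin and L.~Monz\'on. On approximation of functions by exponential sums. \emph{Appl. Comput. Harmon. Anal.}, 19:17--48, 2005.

\bibitem{BM10} G.~Beylkin and L.~Monz\'on. Approximation by exponential sums revisited. \emph{Appl. Comput. Harmon. Anal.}, 28:131--149, 2010.

\bibitem{BH} D.~Braess and W.~Hackbusch. On the efficient computation of high-dimensional integrals and the approximation by exponential sums. In \emph{Multiscale, Nonlinear and Adaptive Approximation}, pages 39--74. Springer, 2009.

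\bibitem{CSX} W.~Cao, J.~Sun, and Z.~Xu. Fast image deconvolution using closed-form thresholding formulas of $L_q$ ($q=\frac12,\frac23$) regularization. \emph{J. Vis. Commun. Image Represent.}, 24:31--41, 2013.

\bibitem{CSS} F.~Chen, L.~Shen, and B.~W. Suter. Computing the proximity operator of the $\ell_p$ norm with $0<p<1$. \emph{IET Signal Process.}, 10:557--565, 2016.

\bibitem{Darrow} D.~Darrow. Sharp Gaussian approximation on the line. arXiv:2612.31705, 2026.

\bibitem{HM} U.~Haagerup and S.~M\"oller. The law of large numbers for the free multiplicative convolution. arXiv:1211.4457, 2012.

\bibitem{LP} J.-G. Liu and R.~L. Pego. On generating functions of Hausdorff moment sequences. \emph{Trans. Amer. Math. Soc.}, 368:8499--8518, 2016.

\bibitem{Mlot} W.~M{\l}otkowski. Fuss--Catalan numbers in noncommutative probability. \emph{Doc. Math.}, 15:939--955, 2010.

\bibitem{NR} D.~J. Newman and T.~J. Rivlin. Approximation of monomials by lower degree polynomials. \emph{Aequationes Math.}, 14:451--455, 1976.

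\bibitem{Peller} V.~V. Peller. \emph{Hankel Operators and Their Applications}. Springer, 2003.

\bibitem{SY} L.~Shen and J.~Yu. Exact series and error-controlled evaluation of the nonconvex $\ell_p$ proximity operator. arXiv:2606.31951, 2026.

\bibitem{Stahl} H.~R. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. \emph{Acta Math.}, 190:241--306, 2003.

\bibitem{Wach} E.~Wachspress. \emph{The ADI Model Problem}. Springer, 2013.

\end{thebibliography}

\end{document}
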